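# Broken Sudoku Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A completed Sudoku grid that is not a solution breaks some of the `all_different` constraints on its rows, columns and boxes. We ask which sets of constraints can be exactly the broken ones, and how many digits must be confused to break them. On $n^2\times n^2$ boards with $n\ge3$, these sets are the bridgeless subgraphs of a graph on $2n+1$ vertices, and each arises from some solution by confusing at most five digits. On the $9\times9$ board three digits suffice, and this is optimal. For $n\ge21$, three swaps of two digits suffice, which is also optimal. For $n\ge5$, four digits are sometimes needed. We do not decide whether four always suffice. We prove this equivalent to a statement about flows that follows from the orientable 5-cycle double cover conjecture and implies that every bridgeless graph has a 6-cycle double cover.

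## 1 Introduction

A checker is handed a completed Sudoku grid, and reports which rows, columns and boxes contain a repeated digit. Which reports are possible, and how many different digits must be confused to produce a given one? On the $9\times9$ board, three digits are always enough. On any larger board, five are.

The question comes from the work of Demoen and Garcia de la Banda [3]. They call the 27 `all_different` constraints of Sudoku the *big* constraints, and the binary inequalities that make them up the *small* ones. To show that a set of big constraints is not redundant, they take a solution and change a few 4s into 5s and 5s into 4s. Redundancy depends only on the minimal sets that can be broken, and for those this device is enough. It does not produce every report. The grid in Figure 1 breaks eight boxes and nothing else, and no confusion of two digits does that.

```
4 1 2 | 8 9 5 | 6 3 7
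7 4 3 | 2 5 1 | 9 6 8
8 9 4 | 7 6 3 | 2 5 1
------+-------+------
2 5 1 | 6 8 9 | 7 4 3
5 3 7 | 1 2 6 | 8 9 4
6 8 9 | 3 7 4 | 1 2 5
------+-------+------
1 2 5 | 9 4 8 | 3 7 6
3 7 6 | 4 1 2 | 5 8 9
9 6 8 | 5 3 7 | 4 1 2
```

*Figure 1. A Latin square with exactly one valid box. Only 4, 5 and 6 are misplaced.*

The errors in a grid form a flow in a graph whose edges are the big constraints. Most of our work goes into the converse, which turns a flow into a grid that breaks the intended constraints and no others. Theorems on nowhere-zero flows then give bounds that do not grow with the board.

Section 2 fixes terminology and Section 3 describes the graph. Section 4 builds grids from flows. Section 5 classifies the possible reports and bounds the number of digits. Section 6 shows that on boards of size $n\ge21$, three rounds of the device from [3] always suffice and two do not. Section 7 relates the gap between four and five digits to cycle double covers. Section 8 discusses related work and what remains open.

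## 2 Terminology

Throughout, $n\ge3$. The board of *size* $n$ has $n^2\times n^2$ cells, and a *grid* fills each with a digit from $1,\dots,n^2$. The *regions* are the rows, columns and boxes, and we identify each with its big constraint. Rows and columns are *lines*. A horizontal strip of $n$ boxes is a *band*, a vertical one is a *stack*, and both are *chutes*. Every chute has $n$ lines and $n$ boxes.

A region is *broken* if it contains a repeated digit. The *broken set* of a grid consists of all its broken regions. A *solution* is a grid whose broken set is empty.

A *$k$-digit error* is a grid obtained from a solution as follows: choose a set $K$ of $k$ digits, and overwrite any of the cells holding digits of $K$ with digits of $K$. We usually take $K=\{1,\dots,k\}$. Every grid is an $n^2$-digit error. For a broken set $X$, let $d(X)$ be the least $k$ such that some $k$-digit error has broken set $X$. Let $d_n$ be the maximum of $d(X)$ on the board of size $n$.

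A *swap* chooses two digits and some of the cells holding them, and replaces the digit in each chosen cell by the other one.

## 3 A Graph Representation of Sets of Big Constraints

The directed multigraph $\Gamma_n$ has a vertex for each chute and one more vertex, the *hub*. Its edges are the regions:

- a row goes from the hub to its band;
- a box goes from its band to its stack;
- a column goes from its stack to the hub.

We regard a set of regions as a subgraph of $\Gamma_n$. Paths and cycles ignore directions unless stated otherwise. A graph is *bridgeless* if every edge lies on a cycle, and *even* if all its degrees are even.

A *flow* assigns elements of an abelian group to the edges so that inflow equals outflow at every vertex. Reversing an edge negates its value. The *support* of a flow is the set of edges with nonzero value, and the flow is *nowhere-zero* if its support is everything.

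In a $k$-digit error, the *excess* of a region $e$ is the vector $f(e)\in\mathbb Z^k$, where $f_a(e)+1$ is the number of occurrences of $a$ in $e$. Its entries are at least $-1$ and sum to zero.

**Lemma 3.1.** *The excess is a flow on $\Gamma_n$ whose support is the broken set. In particular, every broken set is bridgeless.*

*Proof.* Counting a digit in a chute by lines and by boxes gives conservation at that chute. Conservation at the hub follows. The net flow across any cut is zero, so the support has no bridge. ∎

Let $\Delta_k$ be the set of vectors in $\{0,1,-1\}^k$ with sum zero. A vector is *elementary* if it has one entry $1$, one entry $-1$ and no other nonzero entries. A permutation of $(2,-1,-1)$ is *long*. A flow whose values are all elementary vectors of $\mathbb Z^k$ is known as an *orientable $k$-cycle double cover*.

Besides the matching theorems of Hall and König, we use four known results.

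- **(F1)** For $k\in\{2,3,4\}$, a graph has a nowhere-zero $\mathbb Z_k$-flow if and only if it has an orientable $k$-cycle double cover (see [14]).
- **(F2)** Every bridgeless graph has a nowhere-zero $\mathbb Z_2\times\mathbb Z_3$-flow (Seymour [13]).
- **(F3)** Every bridgeless graph is a union of three even subgraphs (Jaeger [8], and independently Kilpatrick).
- **(F4)** If contracting a cycle of length at most four in $G$ gives a graph with a nowhere-zero $\mathbb Z_4$-flow, then $G$ has one too (Catlin [2]).

## 4 Four Constructive Lemmas

Let $X$ be a set of regions and let $k\le n$. Give each box $B$ a vector $v(B)\in\mathbb Z^k$ with sum zero and entries at least $-1$, nonzero exactly when $B\in X$. The *content* of $B$ is the multiset with $1+v_a(B)$ copies of each digit $a\le k$. It has $k$ elements.

For a given chute, write $r$ for the number of its lines in $X$, and $\delta$ for the sum of its box vectors. The chute is *plain* if $r=0$ and $\delta=0$, or if $r=1$ and $\delta$ is elementary.

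The chute is *mild* if its box vectors lie in $\Delta_k$, either $r\ge2$ or $r=1$ and $\delta\neq0$, and one of the following holds:

1. $n=k=3$, and either $\delta\in\Delta_3$, or $r=1$ and $\delta$ is long;
2. $n\in\{4,5\}$, $k=4$, and $\delta$ is zero or elementary;
3. $n\ge6$, $k\in\{4,5\}$, and $\delta\in\Delta_k$.

We call $v$ a *$k$-plan* for $X$ if every chute is plain or mild. This section shows that every plan can be carried out. The first lemma supplies the solution to be overwritten.

**Lemma 4.1.** *Let $k\le n$. Suppose that each digit $p\le k$ has been placed exactly once in every region, and that within each box these $k$ digits lie in different rows. Then the placement extends to a solution.*

*Proof.* In each band, digit $p$ defines a bijection $\rho_p$ from boxes to rows. These are disjoint perfect matchings of $K_{n,n}$, so they extend to $n$ disjoint perfect matchings $\rho_1,\dots,\rho_n$. In each stack, digit $p$ defines a bijection $\gamma_p$ from boxes to columns. For $k<p\le n$, choose $\gamma_p$ arbitrarily.

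Number the columns of each stack modulo $n$. Rename the digits as pairs $(p,t)$ with $1\le p\le n$ and $t\in\mathbb Z_n$, where $(p,0)$ is digit $p$. In box $B$, put $(p,t)$ in row $\rho_p(B)$ and column $\gamma_p(B)+t$. Every cell is filled once, and every digit occurs once in every region. ∎

A *transversal* of multisets $M_1,\dots,M_m$ takes one element from each. It is *rainbow* if these elements are distinct. For a set $Z$ of symbols, write $\delta(Z)=\sum_{a\in Z}\delta_a$.

**Lemma 4.2.** *Let $M_1,\dots,M_m$ be multisets of size $n$ over $m$ symbols, in which symbol $a$ occurs $n+\delta_a$ times in total. Suppose that all $\delta_a\ge-1$ and that the positive $\delta_a$ sum to at most $2$. Call $Z$ an* obstruction *if $\delta(Z)=-2$ and $|Z|-1$ of the multisets use only symbols of $Z$.*

*If there is no obstruction, the multisets split into $n$ transversals, of which none is non-rainbow if $\delta=0$, and exactly one otherwise.*

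*Proof.* We first find a transversal with $1+\delta_a$ copies of each $a$. By Hall's theorem, it suffices that whenever $t$ multisets use only symbols of $Z$, we have $t\le|Z|+\delta(Z)$.

Counting gives $nt\le n|Z|+\delta(Z)$, and $|\delta(Z)|\le2<n$. So $t\le|Z|$ always, and $t\le|Z|-1$ if $\delta(Z)<0$. Hall's condition can therefore fail only at an obstruction.

After removing this transversal, the bipartite multigraph of multisets and symbols is $(n-1)$-regular. König's theorem splits it into perfect matchings, which are rainbow transversals. ∎

There is never an obstruction when $\delta$ is zero or elementary. The next lemma arranges the rows.

**Lemma 4.3.** *For each band of a $k$-plan there is an $n\times n$ array, indexed by the rows and boxes of the band, in which each position is blank or holds one digit, such that:*

- *the entries of each box form its content;*
- *each row has $k$ entries;*
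- *the non-rainbow rows are exactly the rows in $X$.*

*Proof.* Rows can be permuted, so only the number $r$ of non-rainbow rows matters. Add one copy of each of $n-k$ dummy symbols to every content. We check that there is no obstruction. Only mild bands need attention, and in these a digit occurs at most twice in a box.

If $\delta$ is long, an obstruction gives a box without the digit that occurs five times in the band. This is impossible, as $n=3$.

If $\delta$ has two positive entries, at $a$ and $c$, then $n\ge6$. An obstruction $Z$ omits $a$ and $c$, and at least one box uses only symbols of $Z$. A box lacks at most two symbols, so $|Z|=n-2$. The $n+1$ copies of $a$ then lie in three boxes, which is impossible.

Apply Lemma 4.2 and erase the dummies. This settles $r\le1$. For a mild band with $r\ge2$, we show how to raise the number of non-rainbow rows from $0$ to $2$, and from $j$ to $j+1$ for $1\le j<n$.

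Let $R'$ be a rainbow row and $R$ any other row. A box is *private* to one of them if only that row of the two has an entry there. Both have equally many private boxes. An *exchange* moves an entry $x$ from $R$ to $R'$ and an entry $y$ from $R'$ to $R$, each staying in its box. We allow it if $x$ and $y$ lie in the same box, or both lie in private boxes. Exchanges preserve the first two properties of the array. Call the pair *blocked* if no exchange leaves both rows non-rainbow.

An exchange with $x\ne y$ makes $R'$ non-rainbow. It can make $R$ rainbow only if $y$ was the unique digit missing from $R$. So in a blocked pair, at least $k-1$ entries of $R'$ can be exchanged only for an equal digit. At most one of these lies in a private box, since two such entries would both equal the same entry of $R$. Thus the two rows hold equal digits in at least $k-2$ boxes. If $k=n$, there are no private boxes and the bound is $k-1$.

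Each entry equals at most one other entry of its box. Hence a row belongs to at most two blocked pairs if $k\ge4$, and to at most one if $k=n$.

If $1\le j<n$, some row belongs to at least $\lceil n/2\rceil$ pairs consisting of a rainbow row and a non-rainbow row. In each of the three mild cases, one of these pairs is not blocked, and an exchange gives $j+1$. If $j=0$, the same count among all pairs gives $2$. ∎

For the columns we need the contents to be well mixed.

**Lemma 4.4.** *Consider a stack of a $k$-plan. Independently for each of its boxes $B$, list the content in uniformly random order as $w_B(1),\dots,w_B(k)$. Let $M_p$ be the multiset of the $n$ digits $w_B(p)$. With probability greater than $1-1/n$, the multisets $M_1,\dots,M_k$ split into $n$ transversals of which exactly $r$ are non-rainbow.*

*Proof.* Plain stacks are covered by Lemma 4.2, so let the stack be mild. Consider three conditions:

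- **(a)** there is no obstruction;
- **(b)** no $M_p$ consists of copies of a single digit;
- **(c)** for every permutation $P$ of $1,\dots,k$, at least $n$ pairs $(B,p)$ have $w_B(p)\ne P(p)$.

Condition (a) suffices when $r=1$. We show that the three together suffice when $r\ge2$.

Start from the splitting of Lemma 4.2, and view transversals as words of length $k$. If all are rainbow, then by (b) two of them differ at some position. Exchanging their digits there makes both non-rainbow.

Now suppose that $j$ are non-rainbow, with $1\le j<n$. Let $P$ be rainbow and $Q$ not. An exchange at a position where they differ makes $P$ non-rainbow. At most one such exchange makes $Q$ rainbow, since $P$ has only one copy of a digit missing from $Q$. So we reach $j+1$ unless every rainbow word differs from every non-rainbow word in exactly one position.

Suppose that this is so. If all the rainbow words equal $P$, then (c) fails for $P$. Otherwise there are two rainbow words $P\ne P'$. They differ in exactly two positions, and every non-rainbow word agrees with them elsewhere. A non-rainbow word is at distance one from at most two rainbow words, so every rainbow word is $P$ or $P'$. Any third position then violates (b).

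It remains to bound the probability that a needed condition fails. Write $m_a(B)=1+v_a(B)$.

*Case $n=3$.* If $\delta$ is long, then $r=1$, and its positive digit has multiplicities $2,2,1$ in the boxes. An obstruction means that some $M_p$ lacks this digit. That has probability at most $3\cdot\frac13\cdot\frac13\cdot\frac23<\frac13$.

Otherwise (a) holds. Also (b) implies (c), since each of the three positions contributes a mismatch. The expected number of constant $M_p$ is $\frac19\sum_a\prod_Bm_a(B)$. The digit totals are $(3,3,3)$ or $(4,3,2)$, so the three products are at most $(1,1,1)$ or $(2,1,0)$. The expectation is thus at most $\frac13$. If it equals $\frac13$, two digits occur in every box, so two of the $M_p$ are simultaneously constant with positive probability. In either case (b) fails with probability less than $\frac13$.

*Case $n\ge4$.* Here $k\in\{4,5\}$. Each digit occurs at most $n+1$ times, so $\prod_Bm_a(B)\le2$. Hence (b) fails with probability at most $2k^{2-n}\le32\cdot4^{-n}$.

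For (c), fix $P$, and let $A_B$ count the positions where $w_B$ agrees with $P$. The numbers $m_a(B)$ have mean $1$. By Maclaurin's inequality, their $j$th elementary symmetric function is at most $\binom kj$. Therefore

$$\mathbb E\binom{A_B}{j}\le\frac{\binom kj}{k(k-1)\cdots(k-j+1)}=\frac1{j!},\qquad \mathbb E\,3^{A_B}=\sum_j2^j\,\mathbb E\binom{A_B}j\le e^2 .$$

Failure for $P$ means $\sum_BA_B\ge(k-1)n+1$. By Markov's inequality, (c) fails with probability at most
$$k!\,e^{2n}\,3^{-(k-1)n-1}\le8\cdot0.28^n .$$

Condition (a) can fail only if $n\ge6$ and $\delta$ has two negative entries. Then $Z$ consists of those two digits, possibly together with the digit whose entry is zero when $k=5$. If $B$ has $z_B$ entries in $Z$, then $j$ given positions of $w_B$ all lie in $Z$ with probability at most $(z_B/k)^j$. Since $\sum_Bz_B<n|Z|$, the product over the boxes is at most $(|Z|/k)^{jn}$. So (a) fails with probability at most $4\cdot2^{-n}$ when $k=4$, and at most $5(2/5)^n+10(9/25)^n\le4\cdot2^{-n}$ when $k=5$.

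The sum of the relevant bounds is below $0.18$ for $n=4$, below $0.05$ for $n=5$, and below $0.08$ for $n=6$. After that it at least halves at each step. It is always less than $1/n$. ∎

**Theorem 4.5.** *If $v$ is a $k$-plan for $X$, then some $k$-digit error has broken set $X$ and excess $v(B)$ in every box $B$.*

*Proof.* Take the arrays of Lemma 4.3. In each band, the non-blank positions form a $k$-regular bipartite graph. Split it into $k$ perfect matchings and label them $\rho_1,\dots,\rho_k$ in uniformly random order, independently for different bands. Let $w_B(p)$ be the entry of box $B$ in row $\rho_p(B)$.

The boxes of a stack lie in different bands, so Lemma 4.4 applies to each stack. By the union bound, some labelling succeeds in all $n$ stacks. In each stack, assign the transversals to the columns so that the non-rainbow ones go to the columns in $X$. Let $\gamma_p(B)$ be the column that receives $w_B(p)$.

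Place digit $p$ in row $\rho_p(B)$ and column $\gamma_p(B)$ of each box $B$, and extend to a solution by Lemma 4.1. Then overwrite this cell with $w_B(p)$. The boxes have the prescribed contents, and the broken lines are those of $X$. ∎

## 5 A Full Classification of the Broken Sets

Let $X$ be bridgeless. Call a chute *heavy* if $X$ contains at least two of its lines. Let $\bar X$ be the simple graph obtained from $X$ by keeping only one line from each heavy chute. Every bridge of $\bar X$ is the line of a heavy chute. Delete these bridges to get a bridgeless graph $Y$.

A flow on $\bar X$ is *admissible* if it vanishes only on lines of heavy chutes. A nowhere-zero flow on $Y$, extended by zero, is admissible. In any flow on $\bar X$, the sum $\delta$ over the boxes of a chute is the value on its line, or zero if it has none. Our plans will be the box values of admissible flows.

### 5.1 Three Digits on the $9\times9$ Board

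We first work modulo 3, and allow one exceptional edge.

**Lemma 5.1.** *Let $n=3$. Either $\bar X$ has an admissible $\mathbb Z_3$-flow, or $Y$ has an edge $e$, incident with no heavy chute, such that $Y-e$ has a nowhere-zero $\mathbb Z_3$-flow.*

*Proof.* Let $H\subseteq K_{3,3}$ be the graph of the boxes in $Y$. A chute is *open* if it has a line in $Y$, and *closed* otherwise. A closed chute has degree $0$, $2$ or $3$ in $H$. Call it *tight* if its degree is $3$. A flow on $Y$ amounts to values on $H$ that sum to zero at every closed chute.

If a heavy chute is closed, its line is a bridge of $\bar X$. Its component of $H$ then contains no open chute and no other heavy chute. Call this observation $(*)$.

*Case 1: two bands, or two stacks, are tight.* Say they are bands. With the three stacks they form a $K_{2,3}$. Contracting it leaves a bridgeless graph on at most three vertices. Such a graph has a nowhere-zero $\mathbb Z_3$-flow: a triangle has one, and such flows extend over a contracted pair of parallel edges.

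To extend this flow to $Y$, we need a $2\times3$ matrix with zero row sums and prescribed column sums $t_1,t_2,t_3$, where $t_1+t_2+t_3=0$. If the $t_i$ are equal, two constant nonzero rows will do. Otherwise we may assume $(t_1,t_2,t_3)=(1,-1,0)$, and can use either of

$$\begin{pmatrix}0&1&-1\\1&1&1\end{pmatrix},\qquad\begin{pmatrix}-1&0&1\\-1&-1&-1\end{pmatrix},$$

with the rows in either order. So the single zero can go in either band and in either of the first two stacks.

By $(*)$, one of the two bands is not heavy. We thus find $e$ unless both of the first two stacks are heavy. In that event, use the rows $(1,1,1)$ and $(-1,-1,-1)$, and adjust the values on the lines of those two stacks. This gives an admissible flow.

*Case 2: at most one band and at most one stack are tight.* Give the value $1$ to every box of a tight chute. Now treat separately each component of $H$ minus its tight chutes, ignoring isolated vertices of $H$.

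Choose a spanning tree and a final vertex $z$, and give the value $1$ to the edges outside the tree. Work from the leaves towards $z$. At each vertex other than $z$, choose the sign of the edge towards $z$ so that the sum is nonzero if the vertex is open, and zero if it is closed. The latter is possible because a closed vertex here has exactly two boxes.

If the component has a vertex of degree $1$ in $H$, take it as $z$. It is open and its sum is nonzero. Call the other components *critical*. If a critical component has an open vertex, take it as $z$. At worst, the line of $z$ gets the value zero.

A critical component with no open vertex is an even cycle, or the interior of a path between tight chutes. This path cannot return to the same tight chute, whose third box would then be a bridge. So it joins a band to a stack and has odd length. For both the cycle and the path, alternating signs work.

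Zeros therefore occur only on lines, at most one for each critical component. If there is at most one zero, we are done: the flow is admissible unless the zero is on the line of a chute that is not heavy, and then that line is $e$.

With no tight chute, a critical component has at least four vertices. With exactly one, it contains at least two of the three chutes on the opposite side. So two critical components require a tight band $p$ and a tight stack $q$. Then $H$ is a hexagon with chord $pq$, and each critical component is a single edge.

If both ends of such an edge are open, it gets the value $1$ and causes no zero. Hence two zeros occur only if each of the two edges has exactly one open end. Then $Y-pq$ consists of three internally disjoint paths between two vertices, so it has a nowhere-zero $\mathbb Z_3$-flow. By $(*)$, neither $p$ nor $q$ is heavy. Take $e=pq$. ∎

The exceptional edge will be a region containing one digit three times, like the top left box of Figure 1.

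**Lemma 5.2.** *Let $n=3$, and suppose that $Y-e$ has a nowhere-zero $\mathbb Z_3$-flow. Then $Y$ has a $\mathbb Z^3$-valued flow that is long on $e$ and elementary elsewhere.*

*Proof.* Let $e$ go from $u$ to $v$. By (F1), $Y-e$ has a flow $(g_a,g_b,g_c)$ with elementary values. The supports $E_a,E_b,E_c$ of its coordinates are even, and each edge lies in exactly two of them. We first arrange that $u$ and $v$ lie in the same component of one support.

Each of $u,v$ meets at least two supports, so both meet one of them, say $E_c$. Suppose that they lie in different components of it. The simple graph $Y$ has at most seven vertices, and its cycles avoiding the hub have length at least four. So an even subgraph with two nontrivial components consists of exactly a triangle and a 4-cycle.

Write $E_c=T\cup Q$, where $T$ is the triangle and $Q$ the 4-cycle. Adding $(g_c,g_c,-2g_c)$ along either cycle gives another flow with elementary values, and interchanges $E_a$ and $E_b$ on that cycle. Using this, we may assume that both $u$ and $v$ meet $E_a$.

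Suppose that $E_a$ also separates them, so that $E_a=T'\cup Q'$. If $T'=T$, then $E_a=E_c=Y-e$ and $e$ is a bridge, which is false. Thus $E_a$ contains at most one edge of $T$. Interchange $E_a$ and $E_b$ on $T$ once more. Now $E_a$ still meets $u$ and $v$ and has more than seven edges, so it is connected.

After renaming, $u$ and $v$ lie in one component of $E_a$. The flow $g_a$ orients this component with equal indegrees and outdegrees, so it contains a directed path from $u$ to $v$. In the direction of this path, the values are $(1,-1,0)$ or $(1,0,-1)$. Subtract $(2,-1,-1)$ along the path and put $(2,-1,-1)$ on $e$. The values on the path become $(-1,0,1)$ or $(-1,1,0)$. ∎

**Theorem 5.3.** *On the $9\times9$ board, every bridgeless set is the broken set of a 3-digit error.*

*Proof.* If $\bar X$ has an admissible $\mathbb Z_3$-flow, apply (F1) to its support. This gives an admissible flow with values in $\Delta_3$, and hence a 3-plan.

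Otherwise use Lemmas 5.1 and 5.2. If $e$ is a box, its two chutes are plain. If $e$ is a line, its chute is mild. At every other chute all values lie in $\Delta_3$. We again have a 3-plan, and Theorem 4.5 applies. ∎

### 5.2 Generalizing to Boards of Size $n$

**Theorem 5.4.** *For every $n\ge3$, a set $X$ of regions is a broken set if and only if it is bridgeless. In that case $d(X)\le5$, and $d(X)\le4$ if $n\le5$.*

*Proof.* Necessity is Lemma 3.1, and the case $n=3$ is Theorem 5.3.

Let $n\ge6$. Apply (F2) to $Y$, and then (F1) to the supports of the two coordinates. We obtain flows with values in $\Delta_2$ and $\Delta_3$ that never vanish together. Side by side they form a nowhere-zero flow with values in $\Delta_5$. This gives a 5-plan.

Let $n\in\{4,5\}$. By (F1), a nowhere-zero $\mathbb Z_4$-flow on $Y$ gives a 4-plan. Suppose that there is no such flow. Repeatedly contract cycles of length at most four, contract an edge at any vertex of degree two, and discard loops and isolated vertices. By (F4), the result is still a bridgeless graph without such a flow.

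It has minimum degree at least three, girth at least five, and at most 11 vertices. A vertex of degree four or more would force 13 vertices. So the graph is cubic on ten vertices, and is the Petersen graph.

At most one of its vertices arises from a contraction. Deleting that vertex and the one containing the hub, where present, leaves a graph of boxes, which is bipartite. But the Petersen graph has twelve pentagons, each vertex lies on six, and any two vertices share one. Two vertices therefore cannot meet them all, a contradiction. ∎

### 5.3 Two Negative Lemmas

**Lemma 5.5.** *The broken set of a 2-digit error is even.*

*Proof.* Here $f_1=-f_2$ and both are at least $-1$. So $f_1$ is a flow with value $\pm1$ on every edge of the broken set and $0$ elsewhere. ∎

Any loopless graph $G$ can be drawn on a board of size $n\ge\max(|V(G)|,|E(G)|)$. Give each vertex its own band and each edge its own stack. Let $X_G$ consist of the boxes $(u,e)$ with $u$ an end of $e$. As a graph, $X_G$ is $G$ with every edge subdivided.

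**Lemma 5.6.** *A $k$-digit error with broken set $X_G$ induces a nowhere-zero flow on $G$ with values in $\Delta_k$. If $k\le n$, every such flow arises in this way.*

*Proof.* Let $e$ go from $u$ to $v$. Conservation at its stack gives $f(u,e)=-f(v,e)$. Both vectors have entries at least $-1$, so they lie in $\Delta_k$. Conservation at the bands says that $e\mapsto f(u,e)$ is a flow on $G$.

Conversely, a flow on $G$ defines box vectors by the same rule. Every chute is then plain, and Theorem 4.5 applies. ∎

### 5.4 The Number of Digits

**Theorem 5.7.** *We have $d_3=3$, $\;3\le d_4\le4$, $\;d_5=4$, and $4\le d_n\le5$ for $n\ge6$.*

*Proof.* The upper bounds are Theorems 5.3 and 5.4. Three rows of one band form a bridgeless set that is not even, so $d_n\ge3$.

For $n\ge5$, represent the vertices of $K_4$ by four bands and five of its edges by stacks, as above. Represent the sixth edge by one row from each of its two bands. Both rows leave the hub, so their excesses are opposite, and the first part of the proof of Lemma 5.6 still applies. A 3-digit error would give a flow on $K_4$ with elementary values in $\mathbb Z^3$. This contradicts (F1), since $K_4$ has no nowhere-zero $\mathbb Z_3$-flow. ∎

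**Corollary 5.8.** *Given $n$ in unary and a bridgeless set $X$, deciding whether $d(X)\le3$ is NP-complete.*

*Proof.* The solution and the altered grid form a certificate. By Lemma 5.6 and (F1), $d(X_G)\le3$ exactly when $G$ has a nowhere-zero $\mathbb Z_3$-flow. For planar $G$, this is equivalent to 3-colourability of the dual [14], which is NP-complete [6]. ∎

## 6 Three Swaps

We now count how often the device of [3] must be applied.

**Lemma 6.1.** *Let $X$ be a union of $s\ge1$ even subgraphs of $\Gamma_n$, and let $n\ge8s-3$. Then $X$ is the broken set of a grid obtained from some solution by $s$ swaps on disjoint pairs of digits.*

*Proof.* The edges of a bipartite graph can be signed so that the sum at each vertex is $0$ or $\pm1$. To see this, split each vertex into vertices of degree two and at most one of degree one, and alternate signs along the resulting paths and even cycles.

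Let $C$ be the $j$th even subgraph. Sign the boxes in $C$ in this way. In each chute, the numbers of lines and of boxes in $C$ have the same parity, so we can sign its lines in $C$ to give the same sum as its boxes in $C$. Do the same for the regions outside $C$.

Let $A_{2j-1}$ be the set of positive regions. Let $A_{2j}$ be the set of regions that are positive after the signs on $C$ are reversed. These two sets have symmetric difference $C$.

In every chute, each $A_p$ contains equally many lines and boxes, and this number lies between $n/2-1$ and $n/2+1$. So $A_p$ and its complement each contain at least $4s-2$ boxes of the chute.

For $p=1,\dots,2s$ in turn, choose in each band a bijection $\rho_p$ from boxes to rows that preserves membership of $A_p$ and is disjoint from the earlier bijections. This asks for perfect matchings in two graphs $K_{m,m}$ with $m\ge4s-2$, each with at most $2s-1$ matchings removed. Their minimum degree is at least $m/2$, so Hall's theorem applies. In each stack, choose any bijection $\gamma_p$ from boxes to columns that preserves membership of $A_p$.

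Place the digits accordingly and extend to a solution by Lemma 4.1. Pair digit $2j-1$ with $2j$, and change $p$ into its partner in every box of $A_p$. The occurrence of $p$ in a region changes exactly when that region lies in $A_p$. So a region is broken exactly when it lies in $A_{2j-1}\triangle A_{2j}$ for some $j$. ∎

In particular, for $n\ge5$ one swap can break exactly the even sets.

**Theorem 6.2.** *For $n\ge21$, every broken set can be produced from some solution by three swaps, and some broken set cannot be produced from any solution by two.*

*Proof.* The first claim follows from (F3) and Lemma 6.1.

For the second, let $G$ be the Petersen graph, and suppose that two swaps produce $X_G$. By Lemma 5.6, each coordinate of the excess gives a flow on $G$ with values $0,\pm1$, whose support is even.

If the swaps use disjoint pairs $\{1,2\}$ and $\{3,4\}$, then $f_2=-f_1$ and $f_4=-f_3$. Otherwise they use at most three digits, and $f_2=-f_1-f_3$. In both cases the supports of $f_1$ and $f_3$ cover $G$. A cubic graph covered by two even subgraphs is 3-edge-colourable, and the Petersen graph is not. ∎

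Three swaps also suffice on the $9\times9$ board. This follows from Theorem 5.3, since swaps on $\{1,2\}$, $\{2,3\}$ and $\{1,2\}$, in that order, can produce any 3-digit error.

## 7 Four Digits and the Small Constraints

The gap in Theorem 5.7 for $n\ge6$ is exactly a problem about graphs.

**Theorem 7.1.** *The following are equivalent.*

1. *For every $n\ge3$, every broken set is the broken set of a 4-digit error.*
2. *Every bridgeless graph has integer flows $x,y,z$ with $|x(e)|+|y(e)|+|z(e)|=2$ on every edge $e$.*

*Proof.* The map $v\mapsto(v_1+v_2,\,v_1+v_3,\,v_2+v_3)$ is a linear bijection from the vectors of $\mathbb R^4$ with sum zero to $\mathbb R^3$. It takes the 18 nonzero vectors of $\Delta_4$ to the 18 integer vectors with $|x|+|y|+|z|=2$. So statement 2 says that every bridgeless graph has a nowhere-zero flow with values in $\Delta_4$.

Statement 1 implies this by Lemma 5.6, as loops may be given any value. Conversely, such a flow on $Y$ gives a 4-plan when $n\ge6$. Smaller boards are covered by Theorem 5.4. ∎

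Archdeacon [1] and Jaeger [9] conjectured that every bridgeless graph has an orientable 5-cycle double cover. This implies statement 2 by the argument of [5, Proposition 13]: map the five unit vectors of $\mathbb Z^5$ to five distinct signed unit vectors of $\mathbb Z^3$.

In turn, statement 2 gives six even subgraphs that cover every edge exactly twice, that is, a *6-cycle double cover*. Indeed, by the integrality theorem for flows, $x/2$ can be rounded edge by edge to an integer flow $x'$. Both $x'$ and $x-x'$ take values $0,\pm1$, and their supports together cover $e$ exactly $|x(e)|$ times. The same holds for $y$ and $z$.

Counting small constraints turns the conjecture of Archdeacon and Jaeger itself into a statement about Sudoku.

**Corollary 7.2.** *The orientable 5-cycle double cover conjecture holds if and only if, for every $n\ge5$, every bridgeless set $X$ of boxes is the broken set of a 5-digit error that violates exactly $|X|$ small constraints.*

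*Proof.* If only boxes are broken, every violated small constraint lies inside a box. A broken box contains at least one, and exactly one if and only if its excess is elementary. An orientable 5-cycle double cover of $X$ is a 5-plan with all chutes plain, so Theorem 4.5 gives one direction. Lemma 5.6 gives the other. ∎

We have not proved the statements of Theorem 7.1, but we expect them to hold.

**Conjecture.** $d_n=4$ for every $n\ge5$.

## 8 Discussion and Conclusion

Demoen and Garcia de la Banda classified the redundant sets of big constraints for $9\times9$ Sudoku [3], and treated Latin squares in [4]. Jeřábek, Huynh and others studied entailment between the big constraints through linear algebra and matroids [10]; see also Schweer's thesis [12]. The graph $\Gamma_n$ encodes the same linear relations, and we claim no novelty for Lemma 3.1. Entailment determines which sets are *unions* of broken sets. Theorem 5.4 shows that every such union is the broken set of a single grid, and that five digits suffice however many regions it contains.

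Our use of König's theorem follows Hilton's method of outline Latin squares [7], which already gives Latin squares with prescribed box contents. Section 4 adds control over which lines are broken, and ensures that the grid differs from a solution only on the chosen digits.

Combining Seymour's two flows into a vector flow is a known idea, used for example by Gáborik, Kurz, Mazzuoccolo, Rajník and Rieg [5]. Statement 2 of Theorem 7.1 is the half-integral form of their Conjecture 11 on Manhattan flows. For comparison with the six even subgraphs it would provide, OpenAI's proof of the cycle double cover conjecture provides eight [11, Theorem 18].

Besides the conjecture above, we leave open whether $d_4$ is three or four, and the exact number of swaps needed for $n\le20$. Our constructions also choose the initial solution to suit the broken set. It would be interesting to know whether a bounded number of digits still suffices when the solution is given in advance.

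## References

1. D. Archdeacon. Face colorings of embedded graphs. *J. Graph Theory* 8 (1984), 387–398.
2. P. A. Catlin. Double cycle covers and the Petersen graph. *J. Graph Theory* 13 (1989), 465–483.
3. B. Demoen and M. Garcia de la Banda. Redundant Sudoku rules. *Theory and Practice of Logic Programming*, doi:10.1017/S1471068412000361. arXiv:1207.5926.
4. B. Demoen and M. Garcia de la Banda. Redundant disequalities in the Latin Square problem. *Constraints* (2013), doi:10.1007/s10601-013-9147-1.
5. L. Gáborik, S. Kurz, G. Mazzuoccolo, J. Rajník and F. Rieg. Manhattan and Chebyshev flows. arXiv:2510.22234, 2025.
6. M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1 (1976), 237–267.
7. A. J. W. Hilton. The reconstruction of Latin squares with applications to school timetabling and to experimental design. *Math. Programming Study* 13 (1980), 68–77.
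8. F. Jaeger. Flows and generalized coloring theorems in graphs. *J. Combin. Theory Ser. B* 26 (1979), 205–216.
9. F. Jaeger. Nowhere-zero flow problems. In *Selected Topics in Graph Theory 3*, Academic Press, 1988, 71–95.
10. E. Jeřábek, T. Huynh and others. Contributions to the MathOverflow discussion "Verifying the correctness of a Sudoku solution", 2013.
11. S. Oum. A proof of the cycle double cover conjecture by OpenAI: an exposition. arXiv:2607.16356, 2026.
12. C. Schweer. Master's thesis, California State University, San Bernardino, 2022. scholarworks.lib.csusb.edu/etd/1542.
13. P. D. Seymour. Nowhere-zero 6-flows. *J. Combin. Theory Ser. B* 30 (1981), 130–135.
14. C.-Q. Zhang. *Integer Flows and Cycle Covers of Graphs*. Marcel Dekker, 1997.
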